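# COMPACT TOPOLOGIES ON CONVEX FUNCTIONS AND CONTINUITY OF THE FENCHEL TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a topology on a class of convex functions a selection topology if inequalities pass to the limit and bounded sets are relatively compact. On a separable infinite-dimensional Hilbert space we determine, on bounded sets, all selection topologies which are invariant under rigid motions and the addition of linear functions. For functions of quadratic growth they form a scale $\mathscr T_\lambda$, $0\le\lambda\le\infty$, running from strong to weak $\Gamma$-convergence. For the class of all proper closed convex functions the two ends drop out. The Fenchel transform is a homeomorphism only for $\lambda=1$, and minimum sets are weakly upper-semicontinuous only for $\lambda=\infty$. Without any invariance, a weakly separable dual system admits a selection topology on all proper closed convex functions exactly when it consists of a reflexive Banach space, renormable with Kalton's property (M), and its dual.

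2020 Mathematics Subject Classification: Primary 49J45, 52A07; Secondary 46A55, 46B03

---

Throughout, $E$ and $E'$ are real vector spaces in separated duality, and $\Gamma_0(E)$ is the class of proper, convex, weakly lower-semicontinuous functions on $E$. The Fenchel transform $f^*(p)=\sup_x[\langle x,p\rangle-f(x)]$ maps this class one-to-one onto $\Gamma_0(E')$.

In finite dimensions epi-convergence has three properties at once. The Fenchel transform is a homeomorphism (Wijsman [20]), minimum sets vary upper-semicontinuously, and bounded sequences have convergent subsequences [18, Chapter 7].

Mosco [17], Joly [13] and Beer [5] carried the theory to reflexive Banach spaces. Back [4] asked how much of the first two properties survives in an arbitrary dual system. His continuity theorem uses different convergences on the two sides, and his examples show that neither of two natural candidates is symmetric. Beer and Borwein [7] proved that Mosco's theorem requires reflexivity, while the slice and epi-distance topologies restore symmetry in normed spaces [6]. All of these give up the third property. $\Gamma$-convergence keeps it [10], but the Fenchel transform exchanges its strong and weak versions ([3, Chapter 3]; see also [9]). For linear operators, Waurick [19] has constructed compact topologies which depend on a decomposition of the space.

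That work examines convergence concepts one at a time. This paper asks which concepts with the third property are possible at all.

Part 1 states the axioms. It shows that they can hold on $\Gamma_0(E)$ only if $E$ is a reflexive Banach space, and that in infinite dimensions they exclude Back's upper-semicontinuity property on that class.

Part 2 contains the main result, the complete list of invariant concepts in separable infinite-dimensional Hilbert space, two concepts being identified if they agree on bounded sets. For functions of quadratic growth, exactly one makes the Fenchel transform a homeomorphism, and exactly one, a different one, makes minimum sets upper-semicontinuous. Under these axioms, therefore, an asymmetry like that in [4] cannot be avoided. The list also characterizes strong and weak $\Gamma$-convergence as the only members compatible with multiplication by positive constants.

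Part 3 drops invariance and determines the separable spaces on which the axioms can be met.

Standard facts of convex analysis, such as Fenchel's duality theorem, are used without comment.

## 1. Selection Topologies

Write $\psi_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere, and $\psi_x$ for $\psi_{\{x\}}$. A subset of $\Gamma_0(E)$ is *bounded* if there are weakly bounded sets $A\subset E$, $A'\subset E'$ and a number $r$ such that each member satisfies

$$\langle\cdot,p\rangle-r\le f\le\psi_x+r\qquad\text{for some }x\in A,\ p\in A'.\tag{1.1}$$

The letter $H$ denotes a separable infinite-dimensional real Hilbert space, identified with its dual. Let $Q(H)$ consist of the $f\in\Gamma_0(H)$ such that $|x|^2/r-r\le f(x)\le r|x|^2+r$ for some $r>0$ and all $x$. A set is *bounded in* $Q(H)$ if one $r$ serves for all its members.

A topology $\mathscr T$ on $\Gamma_0(E)$ or on $Q(H)$ is a *selection topology* if

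(S1) for each real $c$ the set $\{(f,g)\mid f\le g+c\}$ is closed;

(S2) each bounded set has compact closure.

Such a topology is Hausdorff. Two topologies are *equivalent* if they agree on each bounded set. Conjugation reverses inequalities and preserves boundedness, so it carries $\mathscr T$ to a selection topology $\mathscr T^*$ on the conjugate class. Applying (S1) to cluster points, we see that for a bounded net

$$f_\ell\to f,\quad c_\ell\to c\quad\text{imply}\quad f_\ell+c_\ell\to f+c.\tag{1.2}$$

The examples in [4] are built from the functions $\psi_x+c$ and their affine conjugates. The same functions are our first test.

**LEMMA 1.** *Let $\mathscr T$ be a selection topology on $\Gamma_0(E)$ and let $A\subset E$ be weakly bounded. There is a number $k_A$ such that, along any ultrafilter, any family $(x_\ell)$ in $A$ converges weakly to some $x$, and $\psi_{x_\ell}\to\psi_x+k$ with $0\le k\le k_A$. Closures of bounded subsets of $\Gamma_0(E)$ are bounded.*

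PROOF. By (S2) the $\psi_{x_\ell}$ have a limit $g$. By (S1), $g\ge\langle\cdot,p\rangle-\lim\langle x_\ell,p\rangle$ for every $p$. If $g(x)<\infty$, scaling $p$ shows that $x_\ell\to x$ weakly. Thus $g=\psi_x+k$, and $p=0$ gives $k\ge0$.

Within the compact closure of $\{\psi_x\mid x\in A\}$ the closed sets $\{g\mid g\ge n\}$ decrease to the empty set. One of them is therefore empty, which gives $k_A$. For the last assertion, pass to the limit in (1.1), using the first assertion for both $\mathscr T$ and $\mathscr T^*$. $\square$

**PROPOSITION.** *If $\Gamma_0(E)$ has a selection topology, then $E$ with its Mackey topology is a reflexive Banach space with dual $E'$.*

PROOF. We may suppose $E\ne\{0\}$. Fix $e,p_0$ with $\langle e,p_0\rangle=1$. The order interval $\{f\mid 0\le f\le\psi_0\}$ is compact. In it consider the closed sets
$$F_1=\{g\mid g\ge\psi_{\{p_0\le0\}}\},\qquad F_2=\{f\mid f\le\psi_e\}.$$
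No member of $F_1$ lies below a member of $F_2$. By (S1) and compactness, the same is true of some open sets $G_1\supset F_1$ and $G_2\supset F_2$.

For $x\in\ker p_0$ let $C(x,\varepsilon)$ be the closed convex hull of $0$ and $\{e+sx\mid s\ge\varepsilon\}$. As $\varepsilon\downarrow0$, each cluster point of $\psi_{C(x,\varepsilon)}$ vanishes at $e+sx$ for all $s>0$, and so belongs to $F_2$. Hence $\psi_{C(x,\varepsilon(x))}\in G_2$ for some $\varepsilon(x)>0$.

For $p$ with $\langle e,p\rangle=0$ put $D(p,\delta)=\{y\mid\langle y,p_0+tp\rangle\le0\text{ for all }t\ge\delta\}$. As $\delta\downarrow0$, each cluster point of $\psi_{D(p,\delta)}$ belongs to $F_1$. Hence $\psi_{D(p,\delta(p))}\in G_1$ for some $\delta(p)>0$.

If $\varepsilon(x)\delta(p)\langle x,p\rangle\le-1$, then $C(x,\varepsilon(x))\subset D(p,\delta(p))$, contrary to the choice of $G_1,G_2$. Applying this to $\pm p$ shows that $\{\varepsilon(x)x\mid x\in\ker p_0\}\cup\{e\}$ is weakly bounded. Its closed disked hull $K$ is bounded and absorbing, so the polar $K^\circ$ is bounded too. Both are weakly compact by Lemma 1. Thus $K=K^{\circ\circ}$ is a weakly compact Mackey neighborhood of the origin. $\square$

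EXAMPLE 1. Suppose $E$ is infinite-dimensional and $\Gamma_0(E)$ has a selection topology. We show that the graph of argmin is not closed, even over weakly compact disks.

With $e,p_0$ as above, choose weakly null unit vectors $w_n\in\ker p_0$ and a bounded sequence $(p_n)$ with $\langle e,p_n\rangle=1$ and $\langle w_n,p_n\rangle=-1$. Let $f_n$ decrease affinely from $1$ to $0$ along the segment from $0$ to $R(e+w_n)$, and be $+\infty$ off it. Then $\langle\cdot,p_n\rangle\le f_n\le\psi_0+1$. By Lemma 1 for $\mathscr T^*$, any cluster point $f$ has $f(0)\le1$ and $f(Re)\ge R-h$, where $h$ does not depend on $R$. For $R>h+1$ the weak limit $Re$ of the minimizers does not minimize $f$.

To construct selection topologies we use a splitting of the kind found by Brezis and Lieb [8]. A *kernel* on a Banach space is an even convex real function $\Phi$, bounded on bounded sets, such that $\Phi(0)=0$, $\Phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and

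$$\Phi(x+w_n)-\Phi(w_n)\to\Phi(x)\qquad\text{whenever }w_n\to0\text{ weakly}.\tag{1.3}$$

Put $(f\,\square\,\Phi)(z)=\inf_y[f(y)+\Phi(y-z)]$. The conjugate of this function is $f^*+\Phi^*$, and $\Phi^*$ is finite. Hence

$$f\le g+c\quad\text{if and only if}\quad f\,\square\,\Phi\le g\,\square\,\Phi+c.\tag{1.4}$$

**LEMMA 2.** *Let $\Phi$ be a kernel on a separable reflexive Banach space $E$. Pointwise convergence of $f\,\square\,\Phi$ defines a selection topology on $\Gamma_0(E)$. On bounded sets it agrees with pointwise convergence of $f^*\,\square\,\Phi^*$.*

PROOF. Condition (S1) follows from (1.4). Let $(f_\ell)$ be bounded, and take limits along an ultrafilter. Since balls are weakly metrizable, (1.3) holds for bounded families $(w_\ell)$ with weak limit $0$. Taking the infimum over all such families, define the convex function
$$\tilde f(x)=\inf\lim_\ell\,[f_\ell(x+w_\ell)+\Phi(w_\ell)].$$
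Let $\theta=\Phi(\cdot-z)-\langle\cdot,p\rangle$. By (1.1) the minimizers and minimum values of $f_\ell+\theta$ are bounded. Every bounded family has the form $x+w_\ell$, and $\theta(x+w_\ell)-\Phi(w_\ell)\to\theta(x)$. Therefore
$$\lim_\ell\inf(f_\ell+\theta)=\inf(\tilde f+\theta).$$
This number is finite and $\theta$ is continuous. So the lower-semicontinuous hull $f$ of $\tilde f$ is proper and satisfies the same identity.

With $p=0$ the identity says $f_\ell\,\square\,\Phi\to f\,\square\,\Phi$, and (S2) follows by Tychonoff's theorem. With $z=0$ it says $f_\ell^*\,\square\,\Phi^*\to f^*\,\square\,\Phi^*$. The two topologies are Hausdorff and give the same limit to each ultrafilter on a bounded set, so they are equivalent. $\square$

## 2. A Classification Theorem and an Example

A topology on $\Gamma_0(H)$ or $Q(H)$ is *invariant* if each map
$$f\mapsto f(O\,\cdot+z)+\langle\cdot,p\rangle,$$
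with $O$ orthogonal and $z,p\in H$, is continuous on bounded sets. If a selection topology $\mathscr T$ is invariant, so is $\mathscr T^*$.

For $0<\lambda<\infty$ let $M_\lambda f=f\,\square\,(|\cdot|^2/2\lambda)$, and let $M_0f=f$. Denote by $\mathscr T_\lambda$ the topology of pointwise convergence of $M_\lambda f$ for the single value $\lambda$. Denote by $\mathscr T_\infty$ that of pointwise convergence of $f^*$. For bounded sequences in $Q(H)$, the topologies $\mathscr T_0$ and $\mathscr T_\infty$ give $\Gamma$-convergence in the norm and weak topologies respectively [10, Chapter 5], [3, Chapter 3]. Moreau's identity [16],

$$M_\lambda f(z)+M_{1/\lambda}f^*(z/\lambda)=|z|^2/2\lambda\qquad(0<\lambda<\infty),\tag{2.1}$$

shows that $\mathscr T_\lambda^*=\mathscr T_{1/\lambda}$. For $\lambda=0,\infty$ this holds by definition.

Recall that $f_n\to f$ in the sense of Mosco if two conditions hold at each $x$: some $x_n\to x$ has $\limsup f_n(x_n)\le f(x)$, and every weakly convergent $x_n\to x$ has $\liminf f_n(x_n)\ge f(x)$. On $\Gamma_0(H)$ this convergence is preserved by conjugation [17] and is given by a separable metric [3, Chapter 3].

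**THEOREM 1.** *Up to equivalence, the invariant selection topologies on $Q(H)$ are exactly the $\mathscr T_\lambda$ with $0\le\lambda\le\infty$, and those on $\Gamma_0(H)$ are exactly the $\mathscr T_\lambda$ with $0<\lambda<\infty$. Different values of $\lambda$ give inequivalent topologies.*

The method is to compute an iterated limit in two ways and to identify the resulting diagonal sequences by a rotation. This plays the part which associativity plays in Kolmogorov's characterization of means [15].

PROOF. For $0<\lambda<\infty$, Lemma 2 shows that $\mathscr T_\lambda$ is a selection topology on $\Gamma_0(H)$. It is one on $Q(H)$ as well, because order intervals are closed. Invariance follows from the formula
$$M_\lambda(f+\langle\cdot,p\rangle)(z)=M_\lambda f(z-\lambda p)+\langle z,p\rangle-\lambda|p|^2/2.$$
On $Q(H)$, the invariant topology $\mathscr T_0$ is a selection topology by Tychonoff's theorem, and hence so is $\mathscr T_\infty$. Fix an orthonormal basis $(e_n)$. The functions $\frac12|\cdot-e_n|^2$ have the $\mathscr T_\lambda$-limit $\frac12|\cdot|^2+\frac1{2(1+\lambda)}$, so the topologies are inequivalent.

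Now let $\mathscr T$ be an invariant selection topology on either class. Limits are taken in $\mathscr T$ unless we say otherwise. For a positive invertible operator $S$ put
$$q[S,w](x)=\tfrac12\langle S^{-1}(x-w),x-w\rangle,$$
and let a number $s$ stand for $sI$. Then $M_\lambda q[S,w]=q[S+\lambda,w]$.

A bounded subset of $Q(H)$ is equi-Lipschitz on balls and has a quadratic majorant. Given such a set, a ball and $\varepsilon>0$, there is therefore $s>0$ with

$$f\le q[s,y]+f(y)+\varepsilon\tag{2.2}$$

for all $f$ in the set and all $y$ in the ball.

<u>Step 1</u>. *A bounded sequence which converges in the sense of Mosco converges in $\mathscr T$ to the same limit. Closures of bounded sets are metrizable.*

On $\Gamma_0(H)$ we first check that $x\mapsto\psi_x$ is norm continuous. Let a bounded family $\delta_\ell$ tend to $0$ in norm along an ultrafilter, so that $\psi_{\delta_\ell}\to\psi_0+k$. Let $\Sigma$ be the closure of $\{\psi_x\mid|x|<1\}$. If $\Sigma$ contains $\psi_x+c$ for all $|x|<1$, then by invariance it contains the limits $\psi_x+c+k$ of $\psi_{x+\delta_\ell}+c$. So it contains $\psi_0+nk$ for every $n$, and $k=0$ by Lemma 1.

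Let $f$ be the Mosco limit and $g$ a $\mathscr T$-cluster point of a bounded sequence $(f_n)$. On $Q(H)$, (2.2) gives $g\le f$. On $\Gamma_0(H)$ the same follows from $f_n\le\psi_{x_n}+f(x)+\varepsilon$, which holds eventually for a suitable $x_n\to x$ when $f(x)<\infty$. The argument applied to $\mathscr T^*$ gives $g^*\le f^*$. Hence $g=f$.

The closure of a bounded set is bounded, so it is a continuous image of a separable metric space. Being compact Hausdorff, it is metrizable [11, Theorem 3.1.19]. We may thus replace iterated limits by diagonal sequences. Distances below refer to a metric on a compact bounded set containing the functions concerned.

<u>Step 2</u>. For a unit vector $v$ let $S_{s,b}(v)$ be the operator equal to $s$ on $\mathbb Rv$ and to $b$ on $v^\perp$. *There are numbers $\kappa(s,a)$, not depending on $b$, such that for every orthonormal sequence $(v_n)$*

$$q[S_{s,b}(v_n),av_n]\to q[b,0]+\kappa(s,a).\tag{2.3}$$

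Fix $s>0$ and $a\in\mathbb R$. Let $D$ be a diagonal operator whose entries are positive and eventually constant. Let $D^n$ result from replacing its $n$th entry by $s$, and put $g_n=q[D^n,ae_n]$. For finitely supported $y$ and large $n$,
$$g_n(\cdot+y)=g_n+\langle\cdot,D^{-1}y\rangle+q[D,0](y).$$
By invariance each cluster point $g$ satisfies the same identity. By (S1), $g\in Q(H)$. So $g-q[D,0]$ is continuous and has a dense set of periods, and it is constant.

Any two convergent subsequences can be thinned until a permutation of the basis preserving $D$ carries one to the other. Hence $g_n\to q[D,0]+c(D)$ for a constant $c(D)$, which is unchanged if finitely many entries of $D$ are permuted. We claim that $c(b)=c(s)$.

For $J\subset\mathbb N$ let $D_J$ have entries $s$ on $J$ and $b$ elsewhere, and put $g(J,n)=q[D_{J\cup\{n\}},ae_n]$. For fixed $w$, pointwise convergence of the sets $J$ gives pointwise convergence of the $q[D_J,w]$ and of their conjugates. This implies Mosco convergence, and so convergence in $\mathscr T$.

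Let $J$ be finite. Choose disjoint sets $J_k\cup\{n_k\}$ of even integers, with $|J_k|=|J|$ and $n_k\notin J_k$, in two ways. If $n_k$ is chosen after $J_k$ and is large enough, then $g(J_k,n_k)\to q[b,0]+c(D_J)$. If $J_k$ is chosen after $n_k$ and is far enough out, then $g(J_k,n_k)\to q[b,0]+c(b)$. A permutation carries one sequence to the other, so $c(D_J)=c(b)$.

Next choose $m_1<d_1<n_1<m_2<\cdots$ as follows. Take $d_k$ so large that $g([1,d_k],m_k)$ is within $1/k$ of $q[s,ae_{m_k}]$. Then take $n_k$ so large that $g([1,d_k-1],n_k)$ is within $1/k$ of $q[D_{[1,d_k-1]},0]+c(b)$. We obtain
$$g([1,d_k],m_k)\to q[s,0]+c(s),\qquad g([1,d_k-1],n_k)\to q[s,0]+c(b).$$
Permute each interval $[m_k,n_k]$ cyclically, sending $m_k$ to $n_k$ and every other $i$ to $i-1$. This carries the first sequence to the second and proves the claim.

Set $\kappa(s,a)=c(s)$. Every subsequence of an orthonormal sequence has a further subsequence which is an orthogonal image of $(e_{2n})$. This gives (2.3).

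<u>Step 3</u>. *There is a nondecreasing function $L$ with values in $[0,\infty]$ such that*
$$\kappa(s,a)=\frac{a^2}{2(s+L(s))}.$$

By (2.3), $\kappa$ is even in $a$ and vanishes at $a=0$. In $q[s,ae_i+a'e_j]$ let $j\to\infty$ and then $i\to\infty$. By translation invariance the limit is $q[s,0]+\kappa(s,a)+\kappa(s,a')$. Applying (2.3) to a diagonal sequence, we find
$$\kappa\big(s,\sqrt{a^2+a'^2}\big)=\kappa(s,a)+\kappa(s,a').$$
For $s<t$ we have $q[t,w]\le q[s,w']+\frac{|w-w'|^2}{2(t-s)}$. With $w=ae_n$ and $w'=a'e_n$, condition (S1) yields

$$\kappa(t,a)\le\kappa(s,a')+\frac{(a-a')^2}{2(t-s)}.\tag{2.4}$$

Taking $a=0$ and $t\to\infty$ gives $\kappa\ge0$. Taking $a'=0$ and $s\to0$ gives $\kappa(t,a)\le a^2/2t$. A nonnegative additive function of $a^2$ is linear, so $\kappa$ has the stated form. Minimizing (2.4) over $a'$ shows that $L(s)\le L(t)$.

<u>Step 4</u>. *The function $L$ is constant.*

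Let $s<t$, and suppose $\mu=L(s)$ is finite, since otherwise there is nothing to prove. Choose $b>t$ and $\theta\in(0,\pi/2)$ with

$$\frac1{t+\mu}=\frac{\cos^2\theta}{s+\mu}+\frac{\sin^2\theta}{b+\mu}.\tag{2.5}$$

For $i<j$ put $v_{ij}=\cos\theta\,e_i+\sin\theta\,e_j$ and $g_{ij}=q[S_{s,b}(v_{ij}),v_{ij}]$. Put also
$$a=\frac{t+\mu}{s+\mu}\cos\theta,\qquad \chi_i=q[S_{t,b}(e_i),ae_i]+\frac1{2(s+\mu)}-\frac{a^2}{2(t+\mu)}.$$
If $z$ has coordinate $z_j=0$, completing the square in $z_i$ gives

$$M_\mu g_{ij}(z)=\frac{(z_i\cos\theta-1)^2}{2(s+\mu)}+\frac{|z|^2-z_i^2\cos^2\theta}{2(b+\mu)}=M_\mu\chi_i(z).\tag{2.6}$$

Let $h_i$ be a cluster point of $g_{ij}$ as $j\to\infty$. We show that $h_i\le\chi_i$.

Fix a finitely supported $z$. The Hessian of $M_\mu g_{ij}$ is at most $1/(s+\mu)$, so this function lies below the paraboloid $q[s+\mu,y_j]+\rho$ tangent to it at $z$. For large $j$ we have $y_j=y+\tau e_j$, where $y$ is finitely supported and $y,\tau,\rho$ do not depend on $j$. By (1.4), or trivially if $\mu=0$,
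$$g_{ij}\le q[s,y+\tau e_j]+\rho.$$
In the limit, $h_i\le q[s,y]+\frac{\tau^2}{2(s+\mu)}+\rho$. Therefore, for large $j$,
$$M_\mu h_i(z)\le\frac{|z-y|^2+\tau^2}{2(s+\mu)}+\rho=M_\mu g_{ij}(z)=M_\mu\chi_i(z).$$
By continuity $M_\mu h_i\le M_\mu\chi_i$ everywhere, and so $h_i\le\chi_i$.

Choose disjoint pairs $(i_k,j_k)$ with $g_{i_kj_k}$ within $1/k$ of $h_{i_k}$. By (2.3),
$$h_{i_k}\to q[b,0]+\frac1{2(s+\mu)},\qquad \chi_{i_k}\to q[b,0]+\kappa(t,a)+\frac1{2(s+\mu)}-\frac{a^2}{2(t+\mu)}.$$
Hence $\kappa(t,a)\ge\frac{a^2}{2(t+\mu)}$. Since $a\ne0$, this means $L(t)\le\mu$.

Denote the constant value of $L$ by $\lambda$. As $q[1,e_n]^*=q[1,-e_n]-\frac12$, the constant belonging to $\mathscr T^*$ is $1/\lambda$.

<u>Step 5</u>. *On $\Gamma_0(H)$ we have $0<\lambda<\infty$. On either class, suppose $f_n\to f$ is a bounded sequence, $y_n\to x$ weakly, $|y_n-x|\to a$, and $f_n(y_n)\to\gamma\in\mathbb R$. Then, reading $0/0$ as $0$,*

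$$f(x)\le\gamma+a^2/2\lambda.\tag{2.7}$$

After passing to a subsequence, $y_n=x+av_n+\delta_n$ with $(v_n)$ orthonormal and $|\delta_n|\to0$. On $Q(H)$, (2.2) gives $f_n\le q[s,x+av_n]+\gamma+2\varepsilon$ eventually, and (2.7) follows from (2.3).

Consider $\Gamma_0(H)$. For fixed $w$, Step 1 shows that $q[s,w]\to\psi_w$ as $s\downarrow0$. Choose $s_n\downarrow0$ with $q[s_n,ae_{2n}]$ within $1/n$ of $\psi_{ae_{2n}}$. Then choose increasing even integers $m_n$ with $q[s_n,ae_{m_n}]$ within $1/n$ of
$$q[s_n,0]+\frac{a^2}{2(s_n+\lambda)}.$$
These last functions lie in the closure of a bounded set, so the case $a=1$ shows that $\lambda>0$. Likewise $1/\lambda>0$. They converge to $\psi_0+a^2/2\lambda$. A permutation takes each $m_n$ to $2n$, so $\psi_{ae_{2n}}$ has the same limit. As in Step 2, so has $\psi_{av_n}$.

It remains to absorb $\delta_n$. The maps $z\mapsto\psi_{z+av_n}$ are continuous from the open unit ball into a metric space, and they converge pointwise to $\psi_z+a^2/2\lambda$. By Osgood's consequence of the Baire category theorem, there is a point $z_0$ at which the convergence is continuous; that is, the limit is the same along every sequence $z_n\to z_0$. Take $z_n=z_0+\delta_n$ and translate. We get $\psi_{y_n}\to\psi_x+a^2/2\lambda$. Since $f_n\le\psi_{y_n}+f_n(y_n)$, (2.7) follows.

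<u>Step 6</u>. Let $f_n\to f$ be a bounded sequence, and suppose first that $0<\lambda<\infty$. Fix $z$ and let $y_n$ attain the infimum defining $M_\lambda f_n(z)$. The $y_n$ and the $f_n(y_n)$ are bounded, so every subsequence has a further subsequence as in Step 5. Along it,
$$\lim M_\lambda f_n(z)=\gamma+\frac{a^2+|x-z|^2}{2\lambda}\ge f(x)+\frac{|x-z|^2}{2\lambda}\ge M_\lambda f(z).$$
Thus $\liminf M_\lambda f_n\ge M_\lambda f$. The same argument for $\mathscr T^*$ gives $\liminf M_{1/\lambda}f_n^*\ge M_{1/\lambda}f^*$. By (2.1), $M_\lambda f_n\to M_\lambda f$ pointwise.

If $\lambda=\infty$, apply (2.7) to maximizers of $\langle\cdot,p\rangle-f_n$ to obtain $f^*(p)\ge\limsup f_n^*(p)$. For $\mathscr T^*$ and the constant sequence $p$, (2.7) gives $f^*(p)\le\liminf f_n^*(p)$. The case $\lambda=0$ is symmetric.

On the closure of each bounded set, the identity from $\mathscr T$ to $\mathscr T_\lambda$ is therefore continuous. By compactness it is a homeomorphism. $\square$

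EXAMPLE 2. Let $\lambda<\infty$, and define $g_{1j}$ and $\chi_1$ as in Step 4 with $\mu=\lambda$. By (2.6) and equicontinuity, $g_{1j}\to\chi_1$ in $\mathscr T_\lambda$. The minimizers $v_{1j}$ converge weakly to $\cos\theta\,e_1$. The minimizer of $\chi_1$ is the different point $\frac{t+\lambda}{s+\lambda}\cos\theta\,e_1$.

**COROLLARY.** *Let $\mathscr T$ be an invariant selection topology on $Q(H)$. On bounded sets:*

(a) *the Fenchel transform is continuous from $\mathscr T$ to itself if and only if $\mathscr T=\mathscr T_1$;*

(b) *the graph of argmin is closed for the product of $\mathscr T$ and the weak topology if and only if $\mathscr T=\mathscr T_\infty$;*

(c) *the map $f\mapsto2f$ is continuous if and only if $\mathscr T$ is $\mathscr T_0$ or $\mathscr T_\infty$.*

*For invariant selection topologies on $\Gamma_0(H)$, statement (a) holds too, and the properties in (b) and (c) always fail.*

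PROOF. A continuous bijection of compact Hausdorff spaces is a homeomorphism. So (a) and (c) follow from Theorem 1 and the relations $\mathscr T_\lambda^*=\mathscr T_{1/\lambda}$, $M_\lambda(2f)=2M_{2\lambda}f$ and $(2f)^*=2f^*(\cdot/2)$. For (b), $x$ minimizes $f$ exactly when $f^*(p)\ge f^*(0)+\langle x,p\rangle$ for all $p$, and this condition is closed for $\mathscr T_\infty$. Example 2 excludes every other value of $\lambda$. $\square$

## 3. An Existence Theorem and Examples

A norm has Kalton's *property (M)* [14] if $\|u+w_n\|-\|v+w_n\|\to0$ whenever $\|u\|=\|v\|$ and $w_n\to0$ weakly. The property arose in the study of $M$-ideals of compact operators. In a Banach space, $B$ and $B'$ denote the closed unit balls of the space and of its dual.

**THEOREM 2.** *Let $(E,E')$ be a separated dual system with $E$ weakly separable. Then $\Gamma_0(E)$ has a selection topology if and only if $E$ is a reflexive Banach space with dual $E'$ and one of the following conditions holds. For such a space the conditions are equivalent.*

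(i) *There are bounded functions $U$ on $B$ and $V$ on $B'$ such that $U(x)+V(p)+\langle x,p\rangle$ is weakly lower-semicontinuous on $B\times B'$.*

(ii) *Some equivalent norm on $E$ has property (M).*

(iii) *There is a kernel on $E$.*

The difficulty is to extract convex structure from the functions $U,V$, which have none. The next lemma does this by a blocking argument in the spirit of Johnson and Zippin [12]. The iterated norm used afterwards follows the idea of Kalton [14] and of Androulakis, Cazacu and Kalton [1].

**LEMMA 3.** *Let $E$ be separable and reflexive, and let $I$ be $\{1\}$ or $\mathbb N$. Suppose there are bounded functions $U_r$ on $rB$ and $V_s$ on $sB'$ such that $U_r(x)+V_s(p)\pm\langle x,p\rangle$ is weakly lower-semicontinuous for both signs and all $r,s\in I$. Then there are finite sets $\Pi_j\subset E'\times(0,\infty)$, finite sets $A_s\subset sB'$ and numbers $C_s>0$ such that, with*
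$$\Phi_j(x)=\max_{(\pi,\beta)\in\Pi_j}(|\langle x,\pi\rangle|-\beta)^+,\qquad \eta_j(x)=\max_{(\pi,\beta)\in\Pi_j}|\langle x,\pi\rangle|,$$

(a) *$\sum_j\Phi_j$ is bounded on $rB$ for each $r\in I$;*

(b) *$\sum_j\eta_j$ is finite on a dense set;*

(c) *for $s\in I$, each $p\in sB'$ is a weakly convergent sum $a+\sum_{j\ge s}\pi_j$ with $a\in A_s$, $(\pi_j,\beta_j)\in\Pi_j$ and $\sum\beta_j\le C_s$.*

PROOF. Let $K$ and $K'$ be the topological sums of the balls $rB$ and of the balls $sB'$, in their weak topologies. They are locally compact and second countable. The given functions define lower-semicontinuous functions $U$ on $K$ and $V$ on $K'$.

<u>Step 1</u>. Fix $\varepsilon>0$. We assign open neighborhoods $N(x)$, $N(p)$ to all points so that, whenever $x'\in N(x)$ and $p'\in N(p)$, the increments $\Delta U=U(x')-U(x)$ and $\Delta V=V(p')-V(p)$ exceed $-\varepsilon$ and

$$|\langle x'-x,p'-p\rangle|\le2(\Delta U+2\varepsilon)+2(\Delta V+2\varepsilon).\tag{3.1}$$

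Let $(K_n)$ be compact sets whose interiors form a base of $K$. Choose $n(x)$ so that $K_{n(x)}$ is a neighborhood of $x$ on which $U>U(x)-\varepsilon$. Do the same in $K'$.

For fixed $p$, the function $(y,p')\mapsto U(y)+V(p')-|\langle y,p'-p\rangle|$ is lower-semicontinuous. By compactness there is a neighborhood $N(p)\subset K'_{n(p)}$ such that
$$|\langle y,p'-p\rangle|\le U(y)-\inf_{K_n}U+\Delta V+\varepsilon$$
for all $p'\in N(p)$, $n\le n(p)$ and $y\in K_n$. Choose $N(x)$ symmetrically.

If $n(x)\le n(p)$, take $n=n(x)$ and add the inequalities for $y=x$ and $y=x'$. The resulting bound $\Delta U+2\Delta V+4\varepsilon$ implies (3.1). The other case is symmetric.

<u>Step 2</u>. Let $\varepsilon_j=2^{-j}$, and let $N^j$ be the assignment for $\varepsilon_j$. Fix dense sequences in $E$ and $E'$. For $j=1,2,\dots$ we define a map $P_j$ of finite range, taking each of the given balls of radius at most $j$ into itself.

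Let $G_j\subset E$ consist of the first $j$ points of the dense sequence and the ranges of the $P_i$ with $i<j$. Define $G_j'\subset E'$ likewise. Using a finite cover of each ball, choose $P_j$ so that
$$x\in N^{j-1}(P_jx)\cap N^j(P_jx),\qquad |\langle x-P_jx,p\rangle|\le\varepsilon_j\quad(p\in G_j'),$$
and symmetrically on the balls of $E'$.

Each $x\in rB$ has a *chain* $(x^j)_{j\ge r}$ in $rB$, meaning that
$$x^j=P_jx^{j+1},\qquad|\langle x-x^j,p\rangle|\le2\varepsilon_j\quad(p\in G_j').$$
Indeed, along a diagonal subsequence of the integers $n$, each of the points $P_jP_{j+1}\cdots P_nx$ is eventually constant. Notice that $x^j\to x$ weakly. Points of $sB'$ have chains in the same way.

Let $A_s=P_s(sB')$. Let $\Pi_j$ consist of the pairs
$$\big(p-P_jp,\ 6[V(p)-V(P_jp)+4\varepsilon_j]\big),\qquad p\in P_{j+1}(sB'),\ s\in I,\ s\le j.$$
At each point of the dense sequence we eventually have $\eta_j\le\varepsilon_j$, which gives (b). Telescoping along a chain gives (c).

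For (a), take a chain of $x\in rB$ and put $\alpha_i=U(x^{i+1})-U(x^i)+4\varepsilon_i$. These numbers are positive, and their sum is bounded independently of $x$. For $j>r$ and $(\pi,\beta)\in\Pi_j$ write
$$x=x^{j-1}+\sum_{i=j-1}^{j+1}(x^{i+1}-x^i)+(x-x^{j+2}).$$
The first term belongs to $G_j$, and $\pi$ is a difference of two points of $G'_{j+2}$. So the first and last terms each contribute at most $\varepsilon_j$ to $|\langle x,\pi\rangle|$. By (3.1) for $N^{\min(i,j)}$, the $i$th middle term contributes at most $2\alpha_i+\beta/3$. Hence
$$\Phi_j(x)\le2\varepsilon_j+2(\alpha_{j-1}+\alpha_j+\alpha_{j+1}).$$
The finitely many $\Phi_j$ with $j\le r$ are bounded on $rB$, and (a) follows. $\square$

PROOF OF THEOREM 2. By the Proposition we may assume that $E$ is a separable reflexive Banach space, and that $E\neq\{0\}$. By Lemma 2, condition (iii) yields a selection topology. We complete the cycle.

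<u>Step 1</u>. *A selection topology yields (i).* Let $u(x)$ be the largest $c$ for which $\psi_x+c$ lies in the closure of $\{\psi_y\mid y\in B\}$. By Lemma 1 and (1.2), $u$ is well defined and bounded on $B$. Put $U=-u$, and define $V$ in the same way from $\mathscr T^*$.

Along an ultrafilter let $(x_\ell,p_\ell)\to(x,p)$ weakly in $B\times B'$. Then $\psi_{x_\ell}\to\psi_x+k$ and $\langle\cdot,p_\ell\rangle\to\langle\cdot,p\rangle-h$ for some $k,h$. The limit of $\psi_{x_\ell}+u(x_\ell)$ belongs to the closure above, so $k\le\lim U(x_\ell)-U(x)$. Likewise $h\le\lim V(p_\ell)-V(p)$. Applying (S1) to $\langle\cdot,p_\ell\rangle\le\psi_{x_\ell}+\langle x_\ell,p_\ell\rangle$ gives
$$\langle x,p\rangle\le k+h+\lim\langle x_\ell,p_\ell\rangle.$$
These three inequalities prove (i).

<u>Step 2</u>. *(i) implies (ii).* Taking $p=0$ shows that $U$ is lower-semicontinuous. So Lemma 3 applies with $I=\{1\}$, $U_1(x)=U(x)+U(-x)$ and $V_1=V$. Put $C=C_1$. Define weakly continuous seminorms by $\rho_0(x)=\max_{a\in A_1}|\langle x,a\rangle|$ and
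$$\rho_j(x)=\max\Big\{\rho_{j-1}(x),\ \max_{(\pi,\beta)\in\Pi_j,\ \beta\le C}\big[(1-\beta/C)\rho_{j-1}(x)+|\langle x,\pi\rangle|\big]\Big\}.$$
Let $\rho=\sup\rho_j$. By induction, $\rho_j\le\max(\rho_0,C)+\sum_{i\le j}\Phi_i$, so $\rho$ is bounded on $B$. In the expansion (c) of $p\in B'$ we have
$$|\langle x,\pi_j\rangle|\le\rho_j(x)-\rho_{j-1}(x)+\beta_j\rho(x)/C.$$
Summing gives $\|x\|\le2\rho(x)$. Thus $\rho$ is an equivalent norm.

The recursion also gives
$$|\rho(z+w)-\rho(z'+w)|\le|\rho_m(z+w)-\rho_m(z'+w)|+\sum_{j>m}\eta_j(z-z').$$
Take $z,z'$ in the dense set of (b), let $w$ run through a weakly null sequence, and then let $m\to\infty$. We get
$$\limsup_n|\rho(z+w_n)-\rho(z'+w_n)|\le|\rho(z)-\rho(z')|.$$
By density this holds for all $z,z'$, which proves (M).

<u>Step 3</u>. *(ii) implies (iii).* Use a norm with (M). We pass to subsequences freely, so that the limits written exist.

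The dual norm also has (M) (compare [14]). Indeed, let $\|p\|=\|p'\|$ and let $\pi_n\to0$ weakly. Take unit vectors $y+w_n$ norming $p+\pi_n$, with $w_n\to0$ weakly. Choose $y'$ with $\|y'\|=\|y\|$ and $\langle y',p'\rangle=\|y\|\,\|p\|$. Then $\|y'+w_n\|\to1$, and testing on these vectors gives $\lim\|p'+\pi_n\|\ge\lim\|p+\pi_n\|$. Symmetry gives equality.

Let $w_n\to0$ weakly with $\|w_n\|\le2$. By (M), $\lim\|y+w_n\|=\|y\|+\delta(\|y\|)$ for a nonnegative, nonincreasing, continuous function $\delta$. The norm is Fréchet differentiable at some unit vector $u$ [2], with derivative $u'$. Hence
$$\omega(t)=\sup_{\|y\|\le6}\big[\|tu+y\|-t-\langle y,u'\rangle\big]\to0\qquad(t\to\infty).$$
We claim that

$$\delta(t+3)\le\omega(t)\,\delta(1)\qquad(t\ge1).\tag{3.2}$$

We may assume $\delta(1)>0$. Let $m=\lceil1/\delta(1)\rceil$, so that $1\le m\delta(1)\le3$. Consider $W=w_{n_1}+\dots+w_{n_m}$ for rapidly increasing indices. In the iterated limit, $\|tu+W\|$ results from $t$ by $m$ applications of $r\mapsto r+\delta(r)$. It therefore lies between $t+m\delta(t+3)$ and $t+3$. The case $t=1$ shows that we can have $\|W\|\le6$, and $\langle W,u'\rangle$ tends to $0$. So $m\delta(t+3)\le\omega(t)$, which gives (3.2).

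Now let $x_n=x+w_n\in B$ and $p_n=p+\pi_n\in B'$ converge weakly to $x$ and $p$. Put
$$\xi=\lim\|x_n\|-\|x\|,\qquad\zeta=\lim\|p_n\|-\|p\|,\qquad\gamma=\lim\langle x_n,p_n\rangle-\langle x,p\rangle.$$
Then $\xi=\delta(\|x\|)\ge\delta(1)$. Let $v$ be a unit vector norming $p$. Testing $p_n$ on $(t+3)v\pm w_n$ gives
$$|\gamma|\le\delta(t+3)+(t+3)\zeta\le\omega(t)\xi+(t+3)\zeta.$$
The same argument applies in $E'$. So for each $s\in\mathbb N$ there is $c_s\ge1$, independent of the sequences, with
$$|\gamma|\le\xi/s+c_s\zeta\qquad\text{and}\qquad|\gamma|\le c_s\xi+\zeta/s.$$
For sequences in $rB$ and $sB'$ with $r\le s$, scaling the first inequality gives $|\gamma|\le\xi+rc_s\zeta\le rc_r\xi+sc_s\zeta$. The case $r\ge s$ is symmetric. As balls are weakly metrizable, Lemma 3 applies with $I=\mathbb N$, $U_r=rc_r\|\cdot\|$ and $V_s=sc_s\|\cdot\|$. Define
$$\Phi(x)=\sum_j\Phi_j(x)+\sum_s\max_{a\in A_s}\big(|\langle x,a\rangle|-s^2\big)^+.$$

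This function is even, convex and zero at the origin. The $s$th term of the second sum vanishes on $sB$, so by (a) $\Phi$ is bounded on bounded sets. By (c), $s\|x\|\le\Phi(x)+s^2+C_s$ for every $s$.

Every term is weakly continuous, and $|\Phi_j(x+w)-\Phi_j(w)|\le\eta_j(x)$. Dominated convergence therefore gives (1.3) on the dense set of (b). Since $\Phi$ is Lipschitz on bounded sets, (1.3) holds everywhere. $\square$

EXAMPLE 3. On $\ell_p$, $1<p<\infty$, the function $\|x\|^p$ is a kernel. By Lemma 2, $\Gamma_0(\ell_p)$ and the conjugate class carry explicit selection topologies for which the Fenchel transform is a homeomorphism on bounded sets.

EXAMPLE 4. For $1\le p\le\infty$ with $p\ne2$, the dual system $(L_p[0,1],L_{p'}[0,1])$ admits no selection topology on $\Gamma_0$. For $p=1,\infty$ this follows from the Proposition. For the other values it follows from Theorem 2 and Kalton's renorming results [14], or directly as follows.

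A kernel $\Phi$ would restrict to a subspace isomorphic to $\ell_p(\ell_2)$. Let $e_{ij}$ be the $j$th unit vector of the $i$th summand, and put $k(t)=\lim_i\lim_j\Phi(te_{ij})$ along a free ultrafilter. By (1.3) there are sums of $N$ vectors $te_{ij}$ at which $\Phi$ is within $1$ of $Nk(t)$. They can be taken from one summand, with norm $tN^{1/2}$, or from $N$ different summands, with norm $tN^{1/p}$.

Choose $t=t_N$ to make the smaller of these norms equal to $1$. Then $Nk(t_N)$ stays bounded while the larger norm tends to infinity. This contradicts the growth of $\Phi$.
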